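\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}

\begin{document}

\title{Approximating the optimal Nash equilibrium of globally monotone polynomial games in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how long it takes to come within distance $\varepsilon$ of a Nash equilibrium of least social cost. Existing methods for nonlinear monotone games converge only asymptotically, control only a residual, or assume an error bound. We consider games with polynomial costs of any degree and polyhedral, possibly unbounded, strategy sets. The pseudo-gradient is monotone on the whole space and the social cost is convex on the whole space. For rational data, we give an algorithm whose running time is polynomial in the input size, the degree and $\log(1/\varepsilon)$. It decides whether equilibria and optimal equilibria exist, and it approximates both sets within Hausdorff distance $\varepsilon$. The main tool is an error bound on bounded sets with the sharp exponent $1/d$, where $d$ is the degree of the pseudo-gradient, for any number of players. For aggregative games with a strongly convex social cost, and with bounded strategy sets or quadratic costs, this bound also gives the exact worst-case rate of a distributed Tikhonov algorithm. If the pseudo-gradient is monotone only on the strategy set, then already for $d=2$ the exponent can be exponentially small and the problem is Square-Root-Sum-hard.
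\end{abstract}

\section{Introduction}

Let $\mathcal{N}=\{1,\dots,N\}$ be a set of players. Player $i$ chooses $x_i$ in a polyhedron $X_i\subseteq\R^m$, which may be the whole space. It has a private cost $f_i(x_i,\bar x)$ and a share $g_i(x_i,\bar x)$ of the social cost, where $\bar x=\frac1N\sum_j x_j$. A profile $\x=[x_1^T,\dots,x_N^T]^T$ is a Nash equilibrium (NE) if each $x_i$ solves
\begin{equation}\label{Pa}
\min_{x_i\in X_i} f_i\Big(x_i,\tfrac1N x_i+\tfrac1N\sum_{j\ne i}x_j\Big).\tag{$P_a$}
\end{equation}
With $X^*$ the set of equilibria, the optimal NE problem is
\begin{equation}\label{Pb}
\min_{\x\in X^*}\ g(\x)=\sum_{i=1}^N g_i(x_i,\bar x).\tag{$P_b$}
\end{equation}
We write $Y^*$ for its solution set and $g^*$ for its value. Our aim is to find a point within distance $\varepsilon$ of $Y^*$, with a bound on the effort that is known in advance.

Ma, Lei, Yi and Chen \cite{ma} studied \eqref{Pb} for $X_i=\R^m$, a pseudo-gradient $F$ that is monotone on the whole space, and a strongly convex $g$. Their distributed algorithm follows the Tikhonov trajectory, formed by the equilibria for $F+\eta\nabla g$ as $\eta\to0$. The convergence of this trajectory comes from a compactness argument, which gives no rate. They list general Nash games, constrained strategies and merely convex social costs as future work.

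Other work on the problem leaves the same gap. The distributed methods of \cite{benenati,qiu} reach the optimum asymptotically. The general rates in \cite{kaushik,samadi} bound a gap function of the game and bound $g(\x)-g^*$ from above. Such estimates can hold far from $Y^*$, as discussed for bilevel optimization in \cite{giang}. Two-sided estimates are obtained under an extra hypothesis, such as weak sharpness \cite{samadi} or a summability condition of Attouch--Czarnecki type \cite{bot}. What is missing is an \emph{error bound}, which converts a small residual into a small distance. For affine $F$ a Lipschitz error bound is classical \cite{robinson,luotseng}. For polynomial complementarity problems, the explicit exponents known to us are exponentially small in the dimension $n$ \cite{lmp}. Even for minimizing one convex polynomial of degree $k$, the exponent in \cite{li} is $1/((k-1)^n+1)$. With such exponents, the residual has to be computed to exponentially many digits.

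Complexity theory draws the same distinction. Finding the best NE of a bimatrix game is NP-hard \cite{gilboa}. With three players, coming within a constant distance of any exact NE is as hard as the Square-Root-Sum problem, which is not known to be in NP \cite{ey}. For monotone problems on bounded sets, ellipsoid methods make the gap smaller than $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ \cite{nor,afsz}, but they give no bound on the distance. Affine monotone games can be solved exactly by convex quadratic programming \cite{cps,ktk}. In higher degree, even the one-player case was open until Slot, Steurer and Wiedmer \cite{ssw} showed that a convex polynomial can be minimized over a polyhedron, up to an additive error in value, in polynomial time.

We consider polynomial games whose pseudo-gradient has degree at most $d$ and is monotone on the whole space, with a convex polynomial social cost. We prove the following.
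\begin{itemize}
\item The set $X^*$ is a polyhedron, and it is nonempty exactly when an explicit linear system is feasible. If it is nonempty, an error bound with exponent $1/d$ holds on bounded sets (Proposition~\ref{prop-NE} and Theorem~\ref{thm-eb}). The exponent is sharp and does not depend on $N$ or $m$.
\item For rational data, both $X^*$ and $Y^*$ can be tested for emptiness and approximated within Hausdorff distance $\varepsilon$, in time polynomial in the input size, the degrees and $\log(1/\varepsilon)$ (Theorem~\ref{thm-main}). This is the main result. It needs no strong monotonicity, strong convexity, nondegeneracy or bound on the solutions, and it holds for general Nash games.
\item Let $g$ be strongly convex, and let the strategy sets be bounded or all costs be quadratic. Then the algorithm of \cite{ma}, with projections added and with $\eta_k$ of order $k^{-b}$, converges in distance at the sharp rate $O(k^{-b/d})$ (Theorem~\ref{thm-dist}).
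\item If $F$ is monotone only on the strategy set, the error bound fails and approximating an optimal NE is Square-Root-Sum-hard (Proposition~\ref{prop-hard}).
\end{itemize}

The closest earlier work is \cite{ssw}. It splits a convex polynomial into a linear part and a part of at least quadratic growth, and deduces a bound on the size of a minimizer. Qualitative results of this kind are older, see \cite{bk}. Lemma~\ref{lem-split} and Lemma~\ref{lem-unif}(b) below extend that splitting to maps that are not gradients. Distance guarantees and equilibrium selection need two more ingredients. The first is a quantitative form of strict monotonicity at small scales, Lemma~\ref{lem-unif}(a). The second is a description of $X^*$ by a rational matrix and a possibly irrational right-hand side. It extends the classical description of the solutions of a monotone linear complementarity problem \cite{cps}.

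Section II states the assumptions and the classical tools. Section III presents the algorithms and proves the main results. Section IV gives examples and the hardness result, and Section V concludes.

\textit{Notations.} The norm $\|\cdot\|$ is Euclidean, $\Pi_X$ is the projection onto $X$, and $d_H$ is the Hausdorff distance. The Jacobian of a map $G$ is $JG$. For a multi-index $\alpha$, the monomial $\xi^\alpha$ has degree $|\alpha|$. The all-ones vector is $\mathbf 1$, and $t_+=\max\{t,0\}$.

\section{Standing Assumptions}

Put $n=mN$ and $X=\prod_iX_i=\{\x\in\R^n:B\x\le c\}$. The pseudo-gradient $F$ has the blocks
\[
F_i(\x)=\nabla_1f_i(x_i,\bar x)+\tfrac1N\nabla_2f_i(x_i,\bar x),
\]
where $\nabla_1$ and $\nabla_2$ are the gradients in the two arguments.

\begin{assumption}\label{ass-F}
The map $F$ is polynomial of degree at most $d$, where $d\ge1$, and for all $\x,\x'\in\R^n$,
\[
D(\x,\x')\triangleq(F(\x)-F(\x'))^T(\x-\x')\ge0 .
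\]
\end{assumption}

Monotonicity makes each player's cost convex in its own strategy. Hence $X^*$ is the solution set of the variational inequality $VI(X,F)$, that is, the set of $\x\in X$ with $F(\x)^T(\x'-\x)\ge0$ for all $\x'\in X$ \cite{fp}. Equivalently, $X^*$ is the zero set of
\[
\res(\x)=\|\x-\Pi_X(\x-F(\x))\| .
\]
Theorems~\ref{thm-eb} and~\ref{thm-main} use neither the aggregative form of $F$ nor the product form of $X$. They therefore apply to general Nash games, and to variational equilibria under shared linear constraints.

\begin{assumption}\label{ass-g}
The function $g$ is a polynomial of degree at most $d_g+1$, where $d_g\ge1$, and it is convex on $\R^n$.
\end{assumption}

The next assumption is needed only for statements about complexity.

\begin{assumption}\label{ass-L}
An integer $L$ is given that bounds $n$, $d$, $d_g$ and the number of rows of $B$. The coefficients of $F$ and $g$ and the entries of $B$ and $c$ are rational, with absolute values and a common denominator at most $2^L$. The data $B,c,d,d_g$ are given explicitly. The maps $F$ and $\nabla g$ can be evaluated exactly at a rational point in time polynomial in $L$ and the length of the point.
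\end{assumption}

Suppose that $f_i$ and $g_i$ are given as lists of monomials in $(x_i,\bar x)$. Then Assumption~\ref{ass-L} holds with $L$ polynomial in the input length and the degrees, although the expansions in $\x$ may have exponentially many terms. Monotonicity and convexity are promised and not tested, since testing them is NP-hard \cite{aopt}.

We use the following classical facts.

\begin{lemma}\label{lem-tools}
\begin{itemize}
\item[(a)] (Markov, Chebyshev \cite{be}) Let $\phi$ be a real polynomial of degree at most $d$ with $|\phi|\le1$ on $[-1,1]$. Then $|\phi'|\le d^2$ on $[-1,1]$, and $|\phi(t)|\le(2|t|)^d$ for $|t|\ge1$.
\item[(b)] (Hoffman \cite{hoffman}, \cite[Thm.~10.5]{schrijver}) Every matrix $A$ has a constant $H_A$ with the following property. If $Au\le e$ and the system $Au'\le e'$ is feasible, then the latter has a solution with $\|u'-u\|\le H_A\|e'-e\|$. For rational $A$, $\log H_A$ is at most polynomial in the length of $A$. The vectors $e,e'$ need not be rational.
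\item[(c)] (\cite{schrijver,ktk}) A feasible rational linear system has a solution of polynomial length. Rational linear and convex quadratic programs can be solved exactly in polynomial time.
\item[(d)] (Ellipsoid method \cite[Sec.~3.2]{gls}) Let $\mathcal B$ be an unknown ball of radius $\varrho\le1$ inside $\{\|\xi\|\le R\}\subset\R^n$, where $R\ge1$. Suppose that a polynomial-time routine, given a rational point $u$, either accepts $u$ or returns a rational $h\ne0$ with $h^T(\xi-u)\le0$ for all $\xi\in\mathcal B$. Then an accepted point can be found in time polynomial in $n$, $\log(R/\varrho)$ and the length of the routine's data.
\end{itemize}
\end{lemma}

Throughout, $C$ denotes a positive constant that depends only on $F,g,B,c,d,d_g$, and $C_R$ may also depend on a radius $R\ge1$. Their values change from line to line. Under Assumption~\ref{ass-L}, all of them satisfy
\begin{equation}\label{size}
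C\le2^{\pi(L)},\qquad C_R\le(2R)^{\pi(L)}
\end{equation}
for a polynomial $\pi$ that does not depend on the instance. The reason is that each is formed by a fixed number of sums, products, substitutions and powers of order at most $L+1$ from quantities that satisfy \eqref{size}. These are bounds for $F$, $g$ and their derivatives on a ball, numbers such as $(n+1)^d$ and $d^{2d}$, the bounds in Lemma~\ref{lem-tools}(b),(c), and the inverse of one eigenvalue, which is estimated in the proof of Lemma~\ref{lem-unif}.

\section{Algorithms and Main Results}

Let $q=F(0)$, let $K$ be the skew-symmetric part of $JF(0)$, and write
\[
F(\x)=q+K\x+G(\x).
\]
Let $P$ be the orthogonal projector onto the linear span of $G(\R^n)$. Define
\begin{align*}
Z&=\{\z=(\x,\lambda):B\x\le c,\ \lambda\ge0\},\\
\cT\z&=\big(P\x,\ K\x+B^T\lambda,\ q^T\x+c^T\lambda\big),\\
X(\tau)&=\{\x:(\x,\lambda)\in Z\text{ and }\cT(\x,\lambda)=\tau\text{ for some }\lambda\}.
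\end{align*}
The map $\nabla g$ is also monotone and polynomial, and its Jacobian has no skew part. Let $q_g$, $P_g$ and $D_g$ be the corresponding objects for $\nabla g$, and put $\cU\x=(P_g\x,q_g^T\x)$.

We will show that $X^*=X(\tau^*)$ for one vector $\tau^*$, and that $Y^*$ is a level set of $\cU$ in $X^*$. The linear maps $\cT$ and $\cU$ can be computed exactly, so only their values need to be approximated. The parameters $\nu$ and $R_1$ below are fixed in the proof of Theorem~\ref{thm-main}.

\begin{algorithm}[H]
\caption*{\textbf{Algorithm 1} Approximating all NE and all optimal NE}
\begin{enumerate}
\item Compute $q,K,P,q_g,P_g$.
\item Report $X^*=Y^*=\emptyset$ and stop if the following system is infeasible:
\begin{equation}\label{LP1}
(\x,\lambda)\in Z,\qquad (I-P)(q+K\x+B^T\lambda)=0 .
\end{equation}
\item Compute $\tilde\z\in Z$ by Lemma~\ref{lem-ell} with accuracy $\nu$. Output $\hat X=X(\cT\tilde\z)$.
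\item Report $Y^*=\emptyset$ and stop if the following system is feasible:
\begin{equation}\label{LP2}
Bu\le0,\ \ \mu\ge0,\ \ \cT(u,\mu)=0,\ \ P_gu=0,\ \ q_g^Tu=-1 .
\end{equation}
\item Find $\hat\x\in\hat X\cap[-R_1,R_1]^n$ that minimizes $g$ over this set up to an error $\nu$. Output $\hat\x$ and $\hat Y=\{\x\in\hat X:\cU\x=\cU\hat\x\}$.
\end{enumerate}
\end{algorithm}

The analysis starts with two lemmas on monotone polynomial maps.

\begin{lemma}\label{lem-split}
Under Assumption~\ref{ass-F}, $G(\x)=PG(P\x)$ and
\[
D(\x,\x')=(G(\x)-G(\x'))^T(\x-\x')=D(P\x,P\x').
\]
\end{lemma}
\textit{Proof.} The first formula for $D$ holds because $K$ is skew. Thus $G$ is monotone and $JG+JG^T\succeq0$. By definition $PG=G$. So if $Pu=0$, then $u^TJG(\x)=0$ and hence $u^T(JG+JG^T)u=0$. Semidefiniteness gives $(JG+JG^T)u=0$, and therefore $JG(\x)u=0$. Thus $G$ is constant along $\ker P$, and the remaining claims follow. $\hfill\blacksquare$

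The next lemma is the key step, and it is where monotonicity far from $X$ is used. If $D$ is small on a segment, it stays moderate on a long extension of that segment. Monotonicity between the distant endpoints and nearby points then forces a component of $G$ to be almost affine.

\begin{lemma}\label{lem-unif}
Let Assumption~\ref{ass-F} hold and let $\|P\x\|\le R$.
\begin{itemize}
\item[(a)] If $\|P\x'\|\le R$, then $\|P(\x'-\x)\|^{d+1}\le C_RD(\x,\x')$.
\item[(b)] If $\|P(\x'-\x)\|\ge1$, then $\|P(\x'-\x)\|^{2}\le C_RD(\x,\x')$.
\end{itemize}
\end{lemma}
\textit{Proof.} By Lemma~\ref{lem-split} we may assume that $P\ne0$ and that $\x,\x'$ lie in the range of $P$. Write
\[
G(\xi)=S\xi+\sum_{2\le|\alpha|\le d}h_\alpha\xi^\alpha,\qquad M=S+\sum_\alpha h_\alpha h_\alpha^T,
\]
where $S=S^T\succeq0$. The values of a polynomial map span the same space as its coefficient vectors, so $M$ and $P$ have the same range. Let $\sigma$ be the smallest positive eigenvalue of $M$. Under Assumption~\ref{ass-L}, multiplying $M$ by an integer of polynomial length gives an integer matrix of polynomial length. The product of the nonzero eigenvalues of that matrix is a positive integer. Hence $1/\sigma$ satisfies \eqref{size}. Also, $P$ is rational of polynomial length.

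(a) Put $u=\x'-\x$, $\delta=D(\x,\x')$ and $E(\xi)=G(\x+\xi)-G(\x)$. The polynomial $\phi(t)=u^TE(tu)$ is nondecreasing, with $\phi(0)=0$ and $\phi(1)=\delta$. By Lemma~\ref{lem-tools}(a), rescaled to $[0,1]$,
\[
|\phi(\pm t)|\le(6t)^d\delta\qquad\text{for }t\ge1 .
\]
Let $Q=[-2R,2R]^n$ and $\Lambda=1+\max_{\xi\in Q}\xi^TE(\xi)$. Since $u\in Q$, we have $\delta\le\Lambda\le C_R$. Fix $t\ge1$ and set
\[
\theta=(6t)^d\delta+\Lambda/t .
\]
Expand the two inequalities $(E(\pm tu)-E(\xi))^T(\pm tu-\xi)\ge0$ and divide by $t$. For $\xi\in Q$ this gives
\[
\ell_-(\xi)-\theta\le u^TE(\xi)\le\ell_+(\xi)+\theta,
\]
where $\ell_\pm(\xi)=\mp\xi^TE(\pm tu)/t$ are linear functions of $\xi$. In particular $\ell_--\ell_+\le2\theta$ on $Q$. Since $Q=-Q$, we get $|\ell_--\ell_+|\le2\theta$ on $Q$, and so
\[
|u^TE(\xi)-\ell_+(\xi)|\le3\theta\qquad\text{for }\xi\in Q .
\]
The cube $\x+Q$ contains $[-1,1]^n$. Hence the polynomial $u^TG$ differs from an affine function by at most $3\theta$ on $[-1,1]^n$. Apply Markov's inequality to this difference $|\alpha|$ times, one variable at a time. This yields
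\[
|h_\alpha^Tu|\le3d^{2d}\theta\qquad\text{for }2\le|\alpha|\le d .
\]
Now $\delta=u^TSu+\sum_\alpha(h_\alpha^Tu)(\x'^\alpha-\x^\alpha)$ and $|\x'^\alpha-\x^\alpha|\le C_R\|u\|$. Therefore
\begin{align*}
\sigma\|u\|^2\le u^TMu&=\delta+\sum_\alpha(h_\alpha^Tu)\big(h_\alpha^Tu-\x'^\alpha+\x^\alpha\big)\\
&\le\delta+C_R\,\theta\|u\|,
\end{align*}
which implies $\|u\|\le C_R(\sqrt\delta+\theta)$. If $\delta=0$, letting $t\to\infty$ gives $u=0$. Otherwise take $t=(\Lambda/\delta)^{1/(d+1)}\ge1$. Then $\theta=(6^d+1)\Lambda/t$ and $\sqrt\delta\le\sqrt\Lambda/t$. Hence $\|u\|\le C_R\delta^{1/(d+1)}$.

(b) Write $\x'=\x+tu$ with $\|u\|=1$ and $t\ge1$, and define $\phi$ as above for this $u$. Part (a), with radius $R+1$, gives $\phi(1)\ge1/C_R$. On $[0,t]$ we have $0\le\phi\le\phi(t)$, so Markov's inequality gives $\phi'\le2d^2\phi(t)/t$ there. Thus $\phi(1)\le2d^2\phi(t)/t$, and $D(\x,\x')=t\phi(t)\ge t^2/C_R$. $\hfill\blacksquare$

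For $\z=(\x,\lambda)\in Z$ define
\[
r(\z)=F(\x)+B^T\lambda,\qquad s(\z)=\lambda^T(c-B\x)\ge0 .
\]
Call $\z\in Z$ a \emph{KKT pair} if $r(\z)=0$ and $s(\z)=0$. Since $X$ is a polyhedron, $\x\in X^*$ exactly when $\x$ belongs to a KKT pair \cite{fp}. If $\cT\z=(\tau_1,\tau_2,\tau_3)$, then Lemma~\ref{lem-split} and $\x^TK\x=0$ give
\begin{equation}\label{ident}
\begin{split}
r(\z)&=q+G(\tau_1)+\tau_2,\\
s(\z)+\x^Tr(\z)&=\tau_1^TG(\tau_1)+\tau_3 .
\end{split}
\end{equation}
So both left-hand sides depend on $\z$ only through $\cT\z$. Next, let $\z,\z'\in Z$. The inner product of $\lambda-\lambda'$ with $(c-B\x)-(c-B\x')$ is at most $s(\z)+s(\z')$, and hence
\begin{equation}\label{pair}
D(\x,\x')\le(r(\z)-r(\z'))^T(\x-\x')+s(\z)+s(\z').
\end{equation}

\begin{proposition}\label{prop-NE}
Let Assumption~\ref{ass-F} hold. Then $X^*\ne\emptyset$ if and only if \eqref{LP1} is feasible. In that case:
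\begin{itemize}
\item[(a)] there is a KKT pair of norm at most $C$;
\item[(b)] there is a vector $\tau^*$ such that the KKT pairs are exactly the $\z\in Z$ with $\cT\z=\tau^*$, so that $X^*=X(\tau^*)$;
\item[(c)] if $\z\in Z$, $s(\z)=0$ and $\|\x\|\le R$, then
\[
\|\cT\z-\tau^*\|+\dist(\x,X^*)\le C_R\big(\|r(\z)\|+\|r(\z)\|^{1/d}\big).
\]
\end{itemize}
\end{proposition}
\textit{Proof.} Every KKT pair solves \eqref{LP1}, because $(I-P)G=0$. Conversely, let $\z^0$ solve \eqref{LP1}, with $\|\z^0\|\le C$. Then $r(\z^0)=Pr(\z^0)$. For $\beta\in(0,1]$, the strongly monotone problem $VI(X,F+\beta I)$ has a solution \cite{fp}. So there is $\z^\beta\in Z$ with $r(\z^\beta)=-\beta\x^\beta$ and $s(\z^\beta)=0$. We use \eqref{pair} and the inequality $2(\x^\beta)^T(\x^\beta-\x^0)\ge\|\x^\beta\|^2-\|\x^0\|^2$ to obtain
\[
D(\x^\beta,\x^0)+\tfrac\beta2\|\x^\beta\|^2\le C\big(1+\|P(\x^\beta-\x^0)\|\big).
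\]
By Lemma~\ref{lem-unif}(b), $\|P\x^\beta\|\le C$, and then $\beta\|\x^\beta\|^2\le C$. It follows that
\[
\|r(\z^\beta)\|\le C\sqrt\beta,\qquad -C\le s(\z^\beta)+(\x^\beta)^Tr(\z^\beta)\le0 .
\]
By \eqref{ident}, $\|\cT\z^\beta\|\le C$. Let $\tau^*$ be a limit point of $\cT\z^\beta$ as $\beta\to0$. The set $\cT Z$ is a polyhedron and so is closed. Thus $\tau^*=\cT\z^\circ$ for some $\z^\circ\in Z$, and by Lemma~\ref{lem-tools}(b) we can take $\|\z^\circ-\z^0\|\le C\|\tau^*-\cT\z^0\|\le C$. Passing to the limit in \eqref{ident} gives $r(\z^\circ)=0$ and $s(\z^\circ)\le0$. So $\z^\circ$ is a KKT pair. This proves the equivalence and (a).

(b) If $\z\in Z$ and $\cT\z=\tau^*$, then $\z$ is a KKT pair by \eqref{ident}. Conversely, let $\z$ be a KKT pair. Then \eqref{pair} gives $D(\x,\x^\circ)=0$, and Lemma~\ref{lem-unif}(a) gives $P\x=P\x^\circ$. The other two components of $\cT\z$ are then determined by \eqref{ident}.

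(c) Put $e=\|\cT\z-\tau^*\|$, $w=\|P(\x-\x^\circ)\|$ and $r=r(\z)$. Subtracting the identities \eqref{ident} for $\z$ and $\z^\circ$ gives $e\le C_R(w+\|r\|)$. By (b) and Lemma~\ref{lem-tools}(b), there is a KKT pair $\z'$ with $\|\z-\z'\|\le Ce$, and it satisfies $P\x'=P\x^\circ$. Lemma~\ref{lem-unif}(a) and \eqref{pair} now yield
\[
w^{d+1}\le C_RD(\x,\x')\le C_R\|r\|\,e\le C_R\|r\|\,(w+\|r\|).
\]
So either $w\le\|r\|$ or $w^d\le C_R\|r\|$. This gives the bound on $e$, and $\dist(\x,X^*)\le Ce$. $\hfill\blacksquare$

\begin{theorem}\label{thm-eb}
Let Assumption~\ref{ass-F} hold and let $X^*\ne\emptyset$. Then
\[
\dist(\x,X^*)\le C_R\,\res(\x)^{1/d}\qquad\text{whenever }\|\x\|\le R .
\]
Under Assumption~\ref{ass-L}, the constant satisfies \eqref{size}.
\end{theorem}
\textit{Proof.} Let $\x^+=\Pi_X(\x-F(\x))$. Since $X$ contains a point of norm at most $C$, both $\|\x^+\|$ and $\res(\x)$ are at most $C_R$. The projection has a multiplier $\lambda\ge0$ with $B^T\lambda=\x-F(\x)-\x^+$ and $s(\x^+,\lambda)=0$. Then
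\[
r(\x^+,\lambda)=F(\x^+)-F(\x)+\x-\x^+
\]
has norm at most $C_R\res(\x)$. Apply Proposition~\ref{prop-NE}(c) to $(\x^+,\lambda)$, and use $\res(\x)\le C_R\res(\x)^{1/d}$. $\hfill\blacksquare$

We turn to \eqref{Pb}. The vector $\tau^*$ is irrational in general. It enters the next proof only as a right-hand side, so the constants still satisfy \eqref{size}.

\begin{proposition}\label{prop-opt}
Let Assumptions~\ref{ass-F} and~\ref{ass-g} hold and let $X^*\ne\emptyset$. Then $Y^*\ne\emptyset$ if and only if \eqref{LP2} is infeasible. In that case there is $\x^*\in Y^*$ with $\|\x^*\|\le C$, and $Y^*=\{\x\in X^*:\cU\x=\cU\x^*\}$. Moreover, for $\x\in X^*$ with $\|\x\|\le R$,
\begin{equation}\label{growth}
\|\cU(\x-\x^*)\|\le C_R\,(g(\x)-g^*)^{1/(d_g+1)} .
\end{equation}
\end{proposition}
\textit{Proof.} The gradient of $\Gamma(\x)=g(\x)-q_g^T\x$ lies in the range of $P_g$. Hence
\begin{equation}\label{gsplit}
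g(\x)=q_g^T\x+\Gamma(P_g\x),
\end{equation}
so $g$ is a continuous function of $\cU\x$. If $(u,\mu)$ solves \eqref{LP2}, then $X^*$ contains a ray with direction $u$, and $g\to-\infty$ along it.

Suppose that \eqref{LP2} is infeasible, and let $(\x,\lambda)$ be a KKT pair. It satisfies the first four conditions of \eqref{LP2} with the right-hand sides $c,0,\tau^*,P_g\x$ in place of zero. By Lemma~\ref{lem-tools}(b), it lies within $C(1+\|P_g\x\|)$ of a solution $(u,\mu)$ of those four homogeneous conditions. Infeasibility of \eqref{LP2} forces $q_g^Tu\ge0$. Therefore
\[
q_g^T\x\ge-C(1+\|P_g\x\|)\qquad\text{on }X^* .
\]
If $\|P_g\x\|\ge2$, then Lemma~\ref{lem-unif}(b) for $\nabla g$, used for $t\in[\frac12,1]$, gives
\[
\Gamma(P_g\x)-\Gamma(0)=\int_0^1D_g(t\x,0)\,\frac{dt}t\ge\frac{\|P_g\x\|^2}{C}.
\]
Let $\x^\circ\in X^*$ have norm at most $C$. The last two bounds and \eqref{gsplit} show that $\|\cU\x\|\le C$ for all $\x\in X^*$ with $g(\x)\le g(\x^\circ)$. Since $\cU X^*$ is a polyhedron, and so is closed, $g$ attains its minimum on $X^*$. By Lemma~\ref{lem-tools}(b), some minimizer $\x^*$ lies within $C$ of $\x^\circ$.

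For $\x\in X^*$ we have $\nabla g(\x^*)^T(\x-\x^*)\ge0$. If $\|\x\|\le R$, Lemma~\ref{lem-unif}(a) for $\nabla g$ then gives
\begin{align*}
g(\x)-g^*&\ge\int_0^1D_g\big(\x^*+t(\x-\x^*),\x^*\big)\frac{dt}t\\
&\ge\|P_g(\x-\x^*)\|^{d_g+1}/C_R .
\end{align*}
By \eqref{gsplit}, $|q_g^T(\x-\x^*)|\le g(\x)-g^*+C_R\|P_g(\x-\x^*)\|$. Since $g(\x)-g^*\le C_R$, this proves \eqref{growth}. The description of $Y^*$ follows from \eqref{growth} and \eqref{gsplit}. $\hfill\blacksquare$

The next lemma implements Step 3. It cuts the ellipsoid at an extragradient point, an idea used in \cite{afsz}.

\begin{lemma}\label{lem-ell}
Let Assumptions~\ref{ass-F} and~\ref{ass-L} hold, let $X^*\ne\emptyset$, and let $\nu\in(0,1)$. In time polynomial in $L$ and $\log(1/\nu)$, one can compute a rational $\tilde\z=(\tilde\x,\tilde\lambda)\in Z$ with
\[
\|\cT\tilde\z-\tau^*\|+\dist(\tilde\x,X^*)\le\nu .
\]
\end{lemma}
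\textit{Proof.} Using \eqref{size}, choose an integer $R_0$ such that some $\x^\circ\in X^*$ has $\|\x^\circ\|\le R_0-1$. Then choose a rational $\gamma\in(0,1]$ such that, on the ball of radius $3R_0$, the map $\gamma F$ has norm at most $1$ and Lipschitz constant at most $\frac12$. Both numbers depend only on $L$ and have polynomial length. Let $\beta\in(0,1)$ be a power of two. We apply Lemma~\ref{lem-tools}(d) to the ball $\mathcal B$ with center $\x^\circ$ and radius $2\gamma\beta/9$.

Given $u$ with $\|u\|>R_0$, the routine returns $h=u$, which is a valid cut. Otherwise it computes $\x=\Pi_X(u-\gamma F(u))$ and a multiplier $\lambda\ge0$ with
\[
\gamma B^T\lambda=u-\gamma F(u)-\x,\qquad s(\x,\lambda)=0,
\]
using Lemma~\ref{lem-tools}(c). The projection is nonexpansive and fixes $\x^\circ$, so $\|\x\|\le3R_0$. Put $h=r(\x,\lambda)$. The routine accepts if $\|h\|\le\beta$, and otherwise returns $h$.

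To see that this cut is valid, note that
\[
\|\gamma h-(u-\x)\|=\gamma\|F(\x)-F(u)\|\le\tfrac12\|u-\x\| .
\]
Thus $\gamma h^T(u-\x)\ge\frac12\|u-\x\|^2$ and $\gamma\|h\|\le\frac32\|u-\x\|$. Also $h^T(\x-\x^\circ)\ge0$ by \eqref{pair}. Together these give $h^T(u-\x^\circ)\ge\frac29\gamma\|h\|^2$. If $\|h\|>\beta$, it follows that $h^T(\xi-u)\le0$ for all $\xi\in\mathcal B$.

We therefore find an accepted point. Its pair $(\x,\lambda)$ satisfies the claim with $C\beta^{1/d}$ in place of $\nu$, by Proposition~\ref{prop-NE}(c). It remains to take $\beta\le(\nu/C)^d$, for which $\log(1/\beta)$ can be kept polynomial. $\hfill\blacksquare$

We can now prove the main result.

\begin{theorem}\label{thm-main}
Let Assumptions~\ref{ass-F}--\ref{ass-L} hold and let $\varepsilon\in(0,1)$. Algorithm 1 can be run on a deterministic Turing machine in time polynomial in $L$ and $\log(1/\varepsilon)$, with the following guarantees.
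\begin{itemize}
\item[(1)] It decides whether $X^*$ is empty and whether $Y^*$ is empty.
\item[(2)] If $X^*\ne\emptyset$, then $\hat X\subseteq X$ and $d_H(\hat X,X^*)\le\varepsilon$.
\item[(3)] If $Y^*\ne\emptyset$, then $d_H(\hat Y,Y^*)\le\varepsilon$ and $|g(\hat\x)-g^*|\le\varepsilon$. In particular, the rational profile $\hat\x\in X$ is within distance $\varepsilon$ of an exact optimal NE.
\end{itemize}
The sets $\hat X$ and $\hat Y$ are returned as projections of explicit rational polyhedra.
\end{theorem}
\textit{Proof.} First consider Step 1. We get $q$ and $JF(0)$ by interpolating $F$ along the coordinate axes. After that we can evaluate $G$. To compute $P$, we maintain a subspace $V$, initially $\{0\}$, spanned by values of $G$ on the grid $\{0,\dots,d\}^n$. In each round we compute a rational basis of $V^\perp$.

Suppose that some basis vector $u$ has $u^TG(u)\ne0$. Then the polynomial $\xi\mapsto u^TG(\xi)$ is nonzero at $\xi=u$. A nonzero univariate polynomial of degree at most $d$ has at most $d$ roots. So we can replace the coordinates of $\xi$, one at a time, by elements of $\{0,\dots,d\}$ while keeping the value nonzero. This gives a grid point with $G(\xi)\notin V$, and we enlarge $V$.

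If instead $u^TG(u)=D(u,0)=0$ for every basis vector, then $V^\perp\subseteq\ker P$ by Lemma~\ref{lem-unif}(a). Hence $V$ is the range of $P$. There are at most $n$ enlargements, and all numbers have polynomial length because $V$ is spanned by values at grid points. The same procedure gives $q_g$ and $P_g$.

(1) Steps 2 and 4 are linear programs of polynomial length. They give the correct answers by Propositions~\ref{prop-NE} and~\ref{prop-opt}.

(2) The set $\hat X$ contains $\tilde\x$, so it is nonempty. By Lemma~\ref{lem-tools}(b) and Lemma~\ref{lem-ell},
\begin{equation}\label{haus}
d_H(\hat X,X^*)\le C\|\cT\tilde\z-\tau^*\|\le C\nu .
\end{equation}

(3) Using Proposition~\ref{prop-opt} and \eqref{size}, fix an integer $R_1\ge\|\x^*\|+1$ of polynomial length that depends only on $L$. Let $\nu$ be so small that the bound in \eqref{haus} is at most $1$. Then $\hat X\cap[-R_1,R_1]^n$ contains a point within $C\nu$ of $\x^*$, so $g(\hat\x)\le g^*+C\nu$. By \eqref{haus} there is also $\x\in X^*$ with $\|\x-\hat\x\|\le C\nu$. It follows that $|g(\hat\x)-g^*|\le C\nu$ and $g(\x)-g^*\le C\nu$. Now \eqref{growth} gives
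\[
\|\cU(\hat\x-\x^*)\|\le C\nu^{1/(d_g+1)} .
\]
The sets $\hat Y$ and $Y^*$ are projections of two feasible linear systems with the same rational matrix. Their right-hand sides differ by $\cT\tilde\z-\tau^*$ and $\cU(\hat\x-\x^*)$. So Lemma~\ref{lem-tools}(b) gives $d_H(\hat Y,Y^*)\le C\nu^{1/(d_g+1)}$. None of these constants depends on $\nu$. All the claimed accuracies therefore hold for $\nu=(\varepsilon2^{-\pi(L)})^{d_g+1}$, with a large enough polynomial $\pi$.

It remains to implement Step 5. Apply Lemma~\ref{lem-ell} to the monotone polynomial map $(\x,\lambda)\mapsto(\nabla g(\x),0)$ on the polyhedron
\[
\{\z\in Z:\cT\z=\cT\tilde\z,\ \x\in[-R_1,R_1]^n\}.
\]
The solutions of this variational inequality are the minimizers of $g$ on the polyhedron. They exist because its projection is nonempty and compact. Its data satisfy Assumption~\ref{ass-L} with a parameter polynomial in $L$ and $\log(1/\nu)$. So in polynomial time we get a feasible point within $\nu/C$ of a minimizer, where $C$ is a Lipschitz constant of $g$ on the cube. $\hfill\blacksquare$

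Algorithm 1 accesses the costs only through gradient values, but it works with the whole profile. We now give a rate for the algorithm of \cite{ma}, in which each player sends two vectors of $\R^m$ per iteration. For $X_i=\R^m$ the projection below disappears, and Algorithm 2 is their method.

\begin{algorithm}[H]
\caption*{\textbf{Algorithm 2} The distributed method of \cite{ma}, with projections}
\textbf{Initialization:} $x_i^0\in X_i$, $v_i^0=x_i^0$, $y_i^0=\nabla_2g_i(x_i^0,v_i^0)$.\\
\textbf{Iteration:} for $k\ge0$ and $i\in\mathcal N$,
\begin{align*}
x_i^{k+1}&=\Pi_{X_i}\Big[x_i^k-\gamma_k\Big(\nabla_1f_i(x_i^k,v_i^k)+\tfrac1N\nabla_2f_i(x_i^k,v_i^k)\\
&\qquad\qquad\qquad+\eta_k\big(\nabla_1g_i(x_i^k,v_i^k)+y_i^k\big)\Big)\Big],\\
v_i^{k+1}&=\textstyle\sum_jw_{ij}v_j^k+x_i^{k+1}-x_i^k,\\
y_i^{k+1}&=\textstyle\sum_jw_{ij}y_j^k+\nabla_2g_i(x_i^{k+1},v_i^{k+1})-\nabla_2g_i(x_i^k,v_i^k).
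\end{align*}
\end{algorithm}

\begin{assumption}\label{ass-dist}
\begin{itemize}
\item[(a)] $X^*\ne\emptyset$, and $g$ is $\mu_g$-strongly convex with $\mu_g>0$.
\item[(b)] All $f_i$ and $g_i$ are polynomials. Either all $X_i$ are bounded, or all $f_i$ and $g_i$ have degree at most two.
\item[(c)] The weight matrix $W=[w_{ij}]$ of the network is doubly stochastic, and $\rho=\|W-\mathbf 1\mathbf 1^T/N\|<1$.
\item[(d)] $\gamma_k=\gamma_0(k+1)^{-a}$ and $\eta_k=\eta_0(k+1)^{-b}$, where $\gamma_0,\eta_0>0$, $0<b<a$ and $a+b<1$.
\end{itemize}
\end{assumption}

Under (a), $Y^*=\{\x^*\}$, and $VI(X,F+\eta\nabla g)$ has a unique solution $\x_\eta$ for each $\eta>0$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem-tik}
(Rate of the Tikhonov trajectory) Let Assumptions~\ref{ass-F}, \ref{ass-g} and~\ref{ass-dist}(a) hold. Then $\x_\eta$ is differentiable for small $\eta>0$, and as $\eta\to0$,
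\[
\|\x_\eta-\x^*\|=O(\eta^{1/d}),\qquad \Big\|\frac{\mathrm d\x_\eta}{\mathrm d\eta}\Big\|=O(\eta^{1/d-1}).
\]
\end{lemma}

\begin{theorem}\label{thm-dist}
Under Assumptions~\ref{ass-F}, \ref{ass-g} and~\ref{ass-dist}, Algorithm 2 satisfies
\[
\|\x^k-\x_{\eta_k}\|=o(k^{-b/d}),\qquad\|\x^k-\x^*\|=O(k^{-b/d}).
\]
\end{theorem}
\textit{Proof.} By induction, the average of the $v_i^k$ is $\bar x^k$, and the average of the $y_i^k$ is $\bar y^k=\frac1N\sum_j\nabla_2g_j(x_j^k,v_j^k)$. As in \cite{ma}, we follow the tracking errors
\[
p_k=\|\mathbf v^k-\mathbf 1\otimes\bar x^k\|,\qquad p_k'=\|\mathbf y^k-\mathbf 1\otimes\bar y^k\| .
\]
Put $e_k=\|\x^k-\x_{\eta_k}\|$ and $\Delta_k=\|\x^{k+1}-\x^k\|$. The update of $\mathbf v^k$ gives
\[
p_{k+1}\le\rho p_k+\Delta_k,\qquad\|\mathbf v^{k+1}-\mathbf v^k\|\le2p_k+\Delta_k .
\]
If $X$ is bounded, it follows that $\mathbf v^k$ is bounded. So in both cases of Assumption~\ref{ass-dist}(b), all gradients are Lipschitz on a set containing every argument that occurs. Hence $p'_{k+1}\le\rho p'_k+\ell(p_k+\Delta_k)$ for some $\ell>0$.

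Set $\rho_1=\frac{1+\rho}2$ and $\omega_k=p_k+\frac{1-\rho}{2\ell}p_k'$. Then $\omega_{k+1}\le\rho_1\omega_k+2\Delta_k$. With $\kappa=(1-\rho_1)/8$, convexity of the square gives
\begin{equation}\label{cons}
\kappa\omega_{k+1}^2\le\rho_1\kappa\omega_k^2+\tfrac12\Delta_k^2 .
\end{equation}

Let $\Phi_k=F+\eta_k\nabla g$. The strategy update is $\x^{k+1}=\Pi_X[\x^k-\gamma_k(\Phi_k(\x^k)+\zeta^k)]$, where $\|\zeta^k\|=O(\omega_k)$. We combine the variational inequality of this projection with $\Phi_k(\x_{\eta_k})^T(\x^{k+1}-\x_{\eta_k})\ge0$. Since $\Phi_k$ is $\eta_k\mu_g$-strongly monotone, we obtain
\begin{align*}
&\|\x^{k+1}-\x_{\eta_k}\|^2\le e_k^2-\Delta_k^2\\
&\qquad-2\gamma_k\big(\Phi_k(\x^k)-\Phi_k(\x_{\eta_k})+\zeta^k\big)^T(\x^{k+1}-\x_{\eta_k})\\
&\le(1-2\mu_g\gamma_k\eta_k)e_k^2-\Delta_k^2+O(\gamma_k)\big(e_k\Delta_k+\omega_k\Delta_k+\omega_ke_k\big).
\end{align*}
By Young's inequality, the last term is at most
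\[
\tfrac12\Delta_k^2+\tfrac{1-\rho_1}2\kappa\omega_k^2+O(\gamma_k^2)(e_k^2+\omega_k^2).
\]
Add \eqref{cons}, and recall that $\gamma_k/\eta_k\to0$. With $V_k=(e_k^2+\kappa\omega_k^2)^{1/2}$, we get for all large $k$
\[
\|\x^{k+1}-\x_{\eta_k}\|^2+\kappa\omega_{k+1}^2\le(1-\mu_g\gamma_k\eta_k)V_k^2 .
\]
Lemma~\ref{lem-tik} gives $\|\x_{\eta_{k+1}}-\x_{\eta_k}\|=O(k^{-1-b/d})$. Therefore
\[
V_{k+1}\le\big(1-\tfrac12\mu_g\gamma_k\eta_k\big)V_k+O(k^{-1-b/d}).
\]
Chung's lemma \cite[Sec.~2.2]{polyak} states that a nonnegative sequence with $V_{k+1}\le(1-c_1k^{-\alpha})V_k+c_2k^{-\beta}$ for large $k$, where $c_1>0$, $0<\alpha<1$ and $\alpha<\beta$, is $O(k^{\alpha-\beta})$. Hence $V_k=O(k^{-b/d-(1-a-b)})$, which proves the first claim. The second follows from Lemma~\ref{lem-tik}. $\hfill\blacksquare$

\section{Case Studies}

\textit{A charging game.} Consider the electric vehicle model of \cite{ma}, with a curtailment cost of any even degree $d+1$:
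\[
f_i(x_i,\bar x)=\tfrac1{d+1}(\mathbf 1^Tx_i-\delta_i)^{d+1}+(A\bar x+p_0)^Tx_i .
\]
Here $\delta_i$ is the demand of vehicle $i$, the price is $A\bar x+p_0$ with $A+A^T\succeq0$, and $X_i$ may contain any linear limits on charging. With $u=\x-\x'$, the curtailment terms contribute a nonnegative amount to $D(\x,\x')$, and the price terms contribute $N\bar u^TA\bar u+\frac1N\sum_iu_i^TAu_i\ge0$. So Assumption~\ref{ass-F} holds. If $A\ne A^T$ and $N\ge2$, then $F$ is not a gradient. For rational data, Theorem~\ref{thm-main} applies with any convex polynomial social cost, including the merely convex cost $\|\bar x\|^2$. For $d=1$, quadratic $g_i$ with strongly convex sum, and the exponents $a=0.5$, $b=0.4$ used in \cite{ma}, Theorem~\ref{thm-dist} gives the rate $O(k^{-0.4})$ whenever an NE exists and $\rho<1$.

\textit{Sharpness of the exponents.} For odd $d$, take $X_i=[-1,1]$, $f_i=x_i^{d+1}/(d+1)$ and $g_i=\frac12(x_i-1)^2$. Then $X^*=\{0\}$ and $\res(t\mathbf 1)=\sqrt N\,t^d$ for $t\in[0,1]$. Each coordinate $t$ of $\x_\eta$ solves $t^d=\eta(1-t)$, so $t\sim\eta^{1/d}$. By the first claim of Theorem~\ref{thm-dist}, $\|\x^k-\x^*\|$ has exact order $k^{-b/d}$. Thus the exponents in Theorem~\ref{thm-eb}, Lemma~\ref{lem-tik} and Theorem~\ref{thm-dist} cannot be improved.

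This covers every degree that occurs, because a monotone polynomial map cannot have exact even degree $d\ge2$. Its leading part $H$ would be monotone and even, so $(H(\x)-H(\x'))^T(\x-\x')$ would vanish identically. Then $H(\x)^T\x'=-H(\x')^T\x$, and $H$ would be linear.

\textit{Monotonicity on the strategy set is not enough.} The Square-Root-Sum problem asks whether $\sum_{i=1}^p\sqrt{a_i}>a_0$, for given positive integers $a_0,\dots,a_p$. As in \cite{ey}, the reduction below uses repeated square roots to magnify a tiny difference.

\begin{proposition}\label{prop-hard}
Consider two-player zero-sum aggregative games on boxes, in which $F$ has degree two and is required to be monotone only on $X$.
\begin{itemize}
\item[(a)] For each $m$ there is such a game in which no error bound on $X$ holds with an exponent larger than $2^{-m}$.
\item[(b)] For rational data and linear $g$, computing a point within distance $1/5$ of $Y^*$ is Square-Root-Sum-hard.
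\end{itemize}
\end{proposition}
\textit{Proof.} Player 1 chooses $u$ in a box of $\R^m$, and player 2 chooses $\mu\in[0,1]^m$. Let $f_1=-f_2=\sum_j\mu_j\chi_j(u)$, where $\chi_1,\dots,\chi_m$ are convex polynomials of degree at most two. The game is aggregative, since each strategy equals $2\bar x$ minus the other. The cost $f_1$ is convex--concave on $X$, so $F$ is monotone on $X$. By the minimax theorem, the equilibrium strategies of player 1 are the minimizers of $\Psi(u)=\sum_j\chi_j(u)_+$ over its box.

(a) Let $u\in[0,1]^m$, $\chi_1=u_1^2$, and $\chi_j=u_j^2-u_{j-1}$ for $j\ge2$. Every NE has $u=0$. For $t\in(0,1)$, the profile with $\mu=0$ and $u_j=t^{2^{m-j}}$ has residual $t^{2^m}$, while its distance from $X^*$ is at least $t$.

(b) Let $\Sigma=\sum_{i=0}^pa_i$ and $\Delta=\sum_{i=1}^p\sqrt{a_i}-a_0$. Let $k$ be the least integer with $2^k\ge2^p\log_2\Sigma$. It is polynomial in the input length. The vector $u$ consists of $\xi_i\in[0,a_i]$ for $1\le i\le p$, and $t_0,\dots,t_k\in[0,1]$. The $m=p+1+k$ functions $\chi_j$ are
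\[
\xi_i^2-a_i,\qquad t_0+a_0-\textstyle\sum_i\xi_i,\qquad t_j^2-t_{j-1}\quad(1\le j\le k).
\]
The social cost is $g=-t_k$.

Suppose that $\Delta\le0$. Since $(\xi_i^2-a_i)_+\ge\xi_i-\sqrt{a_i}$, we have
\[
\Psi(u)\ge-\Delta+t_0+\textstyle\sum_j(t_j^2-t_{j-1})_+ .
\]
The value $-\Delta$ is attained at $\xi_i=\sqrt{a_i}$ and $t_0=\dots=t_k=0$. Hence every NE has $t_0=\dots=t_k=0$.

Suppose that $\Delta>0$. Then $\Delta$ is a nonzero algebraic integer of degree at most $2^p$, and its conjugates have absolute value at most $\Sigma$. So $\Delta\ge\Sigma^{-2^p}\ge2^{-2^k}$. The choice $\xi_i=\sqrt{a_i}$, $t_j=2^{-2^{k-j}}$ therefore gives $\Psi=0$. Hence every optimal NE has $t_k\ge\frac12$. A point within $1/5$ of $Y^*$ distinguishes the two cases. $\hfill\blacksquare$

\section{Conclusion}

For rational polynomial games on polyhedra that are monotone on the whole space, with a convex polynomial social cost, the equilibria and the optimal equilibria can be approximated in distance in polynomial time. The underlying error bound has the sharp exponent $1/d$, and under Assumption~\ref{ass-dist} it also determines the rate of distributed Tikhonov regularization. Algorithm 1 rests on the ellipsoid method and on very large a priori bounds, and we make no claim about its practical speed. We leave open whether monotonicity on a neighborhood of the strategy set is enough, and what holds for strategy sets that are not polyhedral.

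\appendix

\textit{Proof of Lemma~\ref{lem-tik}.} By monotonicity,
\[
F(\x_\eta)^T(\x_\eta-\x^*)\ge F(\x^*)^T(\x_\eta-\x^*)\ge0 .
\]
The variational inequality for $\x_\eta$ then gives $\nabla g(\x_\eta)^T(\x_\eta-\x^*)\le0$. Hence $\|\x_\eta-\x^*\|\le\|\nabla g(\x^*)\|/\mu_g$, and the trajectory is bounded. Choose a multiplier so that $\z_\eta=(\x_\eta,\lambda_\eta)\in Z$ has $s(\z_\eta)=0$ and $r(\z_\eta)=-\eta\nabla g(\x_\eta)$. Put $\tau_\eta=\cT\z_\eta$. Proposition~\ref{prop-NE}(c) gives
\begin{equation}\label{taueta}
\|\tau_\eta-\tau^*\|=O(\eta^{1/d}).
\end{equation}

We claim that $\x_\eta$ minimizes $g$ over $X(\tau_\eta)$. Let $\z\in Z$ with $\cT\z=\tau_\eta$. By \eqref{ident}, $r(\z)=r(\z_\eta)$ and $s(\z)+\x^Tr(\z_\eta)=\x_\eta^Tr(\z_\eta)$. That is,
\[
\eta\nabla g(\x_\eta)^T(\x-\x_\eta)=s(\z)\ge0,
\]
which proves the claim.

Eliminating $\lambda$ shows that $X(\tau)=\{\x:A_1\x\le A_2\tau+e\}$ for fixed $A_1,A_2,e$. By \cite{yen}, the projection of a point onto a polyhedron with a fixed matrix is Lipschitz in the right-hand side, as long as the polyhedron is nonempty. Let $L_g\ge\mu_g$ be a Lipschitz constant of $\nabla g$ on a ball containing $\x^*$ and the trajectory, and let $\gamma=\mu_g/L_g^2$. On that ball, $I-\gamma\nabla g$ has Lipschitz constant $\vartheta=(1-\mu_g^2/L_g^2)^{1/2}<1$. By optimality,
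\begin{align*}
\x_\eta&=\Pi_{X(\tau_\eta)}\big(\x_\eta-\gamma\nabla g(\x_\eta)\big),\\
\x^*&=\Pi_{X(\tau^*)}\big(\x^*-\gamma\nabla g(\x^*)\big).
\end{align*}
Hence $\|\x_\eta-\x^*\|\le\vartheta\|\x_\eta-\x^*\|+O(\|\tau_\eta-\tau^*\|)$. With \eqref{taueta}, this proves the first estimate.

The map $\eta\mapsto\x_\eta$ is bounded, and it is semialgebraic by the Tarski--Seidenberg theorem. For small $\eta$ it is therefore a convergent power series in $\eta^{1/j}$ for some integer $j\ge1$, by Puiseux's theorem \cite{bcr}. By the first estimate, the series of $\x_\eta-\x^*$ contains only powers of $\eta$ with exponent at least $1/d$. Differentiating term by term gives the second estimate. $\hfill\blacksquare$

\end{document}
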